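# Two Origins Determine the Test Error of Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive regularizer of Schuurmans and Southey detects over-fitting by measuring the distance from a hypothesis to a fixed "origin" function, once on labeled and once on unlabeled data. We ask how many origins it takes to *determine* the test error. One is not enough. For least squares with Gaussian features we prove that two suffice, for every hypothesis class and every penalty, convex or not, in any dimension. The estimate is a closed formula in the predictions of a single fit, and it is as accurate, up to a constant, as an independent test set of the same size as the training set. Earlier estimates with this rate require convexity or a Lipschitz training procedure. The proviso is that the training residual be correlated with the difference of the two origins. This correlation is observable, we give conditions that guarantee it, and we show that the dependence on it cannot be improved.

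**Keywords:** model selection, regularization, unlabeled examples, non-convex least squares

## 1. Introduction

A learner that fits a hypothesis $h$ to examples $\langle x_1,y_1\rangle,\dots,\langle x_t,y_t\rangle$ would like to know how well $h$ will predict. Training error is a poor guide when the hypothesis class is rich, and there are three broad ways to correct it.

In *resampling* one refits on subsets of the data and tests on the remainder. This evaluates hypotheses other than $h$, so the conclusion transfers to $h$ only under some form of stability.

In *analytic correction* one inflates the training error according to the sensitivity of the fit to its labels, as in generalized cross validation, GCV (Craven & Wahba, 1979). For Gaussian features and suitable convex penalties this is accurate to order $t^{-1/2}$ (Bellec, 2020). The theory does not cover best subset selection, rank constraints or quantized weights, where the fit is a discontinuous function of the data.

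In the *metric* approach one compares the behavior of $h$ on labeled and unlabeled inputs. The criterion ADA of Schuurmans and Southey (2002) measures the distance from $h$ to an origin function $\phi$ on both samples and penalizes any disagreement. They observed that the one-sided forms of this criterion would equal the true error if the origin were the target itself. They also tried several origins, penalizing by the worst disagreement, and reported no real gain (their Note 4).

In this paper we show that the unavailable origin at the target can be reached by *extrapolating* from two available ones. For constant origins and unlabeled inputs $x'_1,\dots,x'_r$, the resulting estimate of mean squared test error is

$$
\frac1r\sum_{j=1}^r\bigl(h(x'_j)-\phi^*\bigr)^2-\frac1t\sum_{i=1}^t(y_i-\phi^*)^2,
\qquad
\phi^*=\frac{\sum_i (y_i-h(x_i))\,y_i}{\sum_i (y_i-h(x_i))}. \tag{1}
$$

Our main result (Proposition 3) is that, with Gaussian features, such estimates have error of order $t^{-1/2}$ and sub-Gaussian tails for *every* penalized least squares fit. For (1), the condition is that the mean residual stay away from zero. The estimate needs no knowledge of the class, the penalty or the feature covariance.

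Section 2 sets out the model, and Section 3 shows that one origin can miss an arbitrary amount of over-fitting. Section 4 proves the main result and applies it to model selection and combination. Section 5 discusses the choice of origins and proves a matching lower bound.

## 2. Metric structure of least squares

Examples are independent copies of $(X,Y)$. We have $t$ labeled and $r\ge t$ unlabeled examples. For functions $a,b$ of $(X,Y)$, let $\langle a,b\rangle=\mathrm E\,ab$, and let $\langle a,b\rangle_t$ be the average of $ab$ on the labeled sample. The associated distances are $d(a,b)=\|a-b\|$ and $\hat d(a,b)=\|a-b\|_t$. We write $\tilde d$ for distance on the unlabeled sample. Thus $d(h,Y)$ is the true error, $\hat d(h,Y)$ is the training error, and the ADA criterion is

$$
\hat d(h,Y)\times\max\left(\frac{\tilde d(h,\phi)}{\hat d(h,\phi)},\frac{\hat d(h,\phi)}{\tilde d(h,\phi)}\right). \tag{2}
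$$

We assume there are two finite dimensional linear spaces of random variables, $\mathcal F$ and $\mathcal G$, with the following properties.

1. $\mathcal F$ has dimension $k$ and contains $Y$ and the origins, which are functions of $X$. Every nonzero $f\in\mathcal F$ satisfies $\mathrm E\exp\bigl(f^2/(L^2\|f\|^2)\bigr)\le2$.
2. $\mathcal G$ consists of centered, jointly Gaussian variables and is independent of $\mathcal F$. Its dimension is unrestricted.
3. The hypothesis class $H$ is any set of functions of $X$ lying in $\mathcal F+\mathcal G$.

For example, let $X$ be Gaussian in $\mathbb R^p$ with any mean and covariance, and let hypotheses and origins be affine. Let $Y$ depend on $X$ through $\ell$ linear forms and independent noise, as in Zhou et al. (2022). Take $\mathcal F$ to be spanned by $1$, $Y$, these forms and two origins, so that $k\le\ell+4$. Take $\mathcal G$ to be the centered affine functions uncorrelated with the forms and origins. The first condition holds if the residual of $Y$ from its best affine predictor is sub-Gaussian. The learner does not need to know $\mathcal F$ or $\mathcal G$.

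Given any function $\mathrm{pen}:H\to[0,\infty)$, a *fitted hypothesis* is a global minimizer

$$
\hat h\in\arg\min_{h\in H}\ \hat d(h,Y)^2+\mathrm{pen}(h), \tag{3}
$$

chosen without reference to the unlabeled data.¹ Its *residual* is $v=Y-\hat h$.

Throughout, $C$ and $c$ are positive constants depending only on $L$, and for $0<\delta<1$ we put

$$
\varepsilon=\sqrt{\frac{k+\log(2/\delta)}{t}} .
$$

We use two standard facts. First, if $\varepsilon\le c$, then with probability at least $1-\delta/4$

$$
|\langle f,f'\rangle_t-\langle f,f'\rangle|\le C\varepsilon\|f\|\|f'\|\le\tfrac12\|f\|\|f'\|\qquad\text{for all }f,f'\in\mathcal F \tag{4}
$$

(Vershynin, 2012, Theorem 5.39 and Remark 5.40). Second, a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2\Lambda^2}$. Note that nothing like (4) holds on $\mathcal G$, whose dimension may be far larger than $t$.

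In proofs, boldface $\mathbf a\in\mathbb R^t$ denotes the values of $a$ on the labeled sample divided by $\sqrt t$, so that $\mathbf a\cdot\mathbf b=\langle a,b\rangle_t$. Euclidean length is written $|\cdot|$. The map $\Gamma:g\mapsto\mathbf g$ on $\mathcal G$ has independent $N(0,1/t)$ entries in any orthonormal basis of $\mathcal G$.

## 3. One origin

A single origin supplies four numbers: the three sides of the training triangle $(\hat h,Y,\phi)$, and $\tilde d(\hat h,\phi)$. We construct problems in which these stay fixed while the true error varies. The construction is a version of the random energy model (Derrida, 1981).

### 3.1. Example: Selecting an irrelevant feature

Fix $0<\rho<1$, $0\le\tau\le\rho$ and $0<\mu\le\sqrt{1-\rho}$. Put

$$
s^2=\frac{\tau(1-\rho)}{1-\tau},\qquad a=\rho-s^2\ge0,
$$

so that $\tau(1-a)=s^2$. For independent standard Gaussians $X_0,\dots,X_p,N$, let

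$$
Y=\mu+\sqrt a\,X_0+\sqrt{1-\mu^2-a}\;N,\qquad H=\{h_j=\sqrt a\,X_0+sX_j:1\le j\le p\}.
$$

Every $h\in H$ satisfies

$$
h(X)\sim N(0,\rho),\qquad d(h,Y)^2=1-a+s^2=(1-\rho)\frac{1+\tau}{1-\tau}. \tag{5}
$$

Draw independent standard Gumbel variables $\gamma_j$ in advance, and set $\mathrm{pen}(h_j)=2(1-\rho)(\max_l\gamma_l-\gamma_j)/t$. By the Gumbel-max identity, (3) selects $h_j$ with probability proportional to $w(u_j)$, where $u_j$ is the vector of sample values of $sX_j$ and

$$
w(u)=\exp\Bigl(-\frac{|b-u|^2}{2(1-\rho)}\Bigr).
$$

Here $b$ is the vector of sample values of $Y-\sqrt aX_0$.

Condition on the sample values of $Y$ and $X_0$. Relative to $N(0,s^2I)$, the selected vector has density $\mathrm E\bigl[p\,w(u)/(w(u)+\sum_{j\ge2}w(u_j))\bigr]$. By the law of large numbers and Fatou's lemma, its limit inferior as $p\to\infty$ is at least $w(u)/\mathrm Ew$. Since this is itself a probability density, the selected vector converges in total variation to the corresponding law, which is $N(\tau b,\,s^2(1-\tau)I)$.

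In the limit, the pairs $(y_i,\hat h(x_i))$ are therefore independent and Gaussian, with

$$
\mathrm E\,y_i=\mu,\quad \mathrm E\,\hat h(x_i)=\tau\mu,\quad \mathrm E\,y_i^2=1,\quad \mathrm E\,y_i\hat h(x_i)=\mathrm E\,\hat h(x_i)^2=\rho. \tag{6}
$$

The last two moments are $a+\tau(1-a)$ and $a+\tau^2(1-a)+s^2(1-\tau)$, and both equal $a+s^2$. For each $t$ we take $p$ large enough that the total variation error is at most $1/(20t)$.

### 3.2. Undetected over-fitting

**Proposition 1.** *In this example, with $\phi=0$, the four distances converge in probability as $t\to\infty$ to limits that do not depend on $\tau$, while the squared true error ranges over $[1-\rho,1+\rho]$. Moreover, when (2) is used to choose between two fitted hypotheses, the ratio of the selected true error to the better one can be arbitrarily large.*

**Proof:** The first claim follows from (5) and (6).

For the second, take $\tau=\rho$, so that $a=0$. Pick $\rho'<\rho$ and let $N$ be correlated with $X_0$ so that $\mathrm E\,YX_0=\sqrt{\rho'}$. This does not affect the fit over $H$, for which (2) tends to $\sqrt{1-\rho}$. For the class with the single member $\sqrt{\rho'}X_0$, the criterion tends to the larger value $\sqrt{1-\rho'}$, which is also its true error. So (2) prefers $\hat h$, and the ratio is $\sqrt{(1+\rho)/(1-\rho')}$. Now let $\rho'\to1$. □

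The example also defeats the formula used in the convex case. Each fitted value has slope $\tau$ on its own label, so the natural number of degrees of freedom is $\tau t$. With this value GCV gives $(1-\rho)/(1-\tau)^2$, which exceeds (5) by the factor $1/(1-\tau^2)$.

## 4. Two origins

### 4.1. Strategy: Extrapolating to the target

Consider the discrepancy $d(\hat h,\phi)^2-\hat d(\hat h,\phi)^2$ as a function of $\phi$. At $\phi=Y$ it is the amount of over-fitting. We will show that it depends on $\phi$, to good approximation, only through the observable number $\langle v,\phi\rangle_t$, and that the dependence is affine. Two origins then determine the line.

> **Procedure EXT**
> - Given a fitted hypothesis $\hat h$ and origins $\phi_0\ne\phi_1$.
> - For $i=0,1$, measure $\Delta_i=\tilde d(\hat h,\phi_i)^2-\hat d(\hat h,\phi_i)^2$.
> - Set $\lambda=\langle v,Y-\phi_0\rangle_t\,/\,\langle v,\phi_1-\phi_0\rangle_t$.
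> - Return $\mathrm{EXT}(\hat h)=\hat d(\hat h,Y)^2+(1-\lambda)\Delta_0+\lambda\Delta_1$.

Geometrically, $\phi^*=(1-\lambda)\phi_0+\lambda\phi_1$ is the origin for which the training triangle has a right angle at $Y$. The true triangle turns out to have nearly a right angle there too, so its missing side follows from Pythagoras' theorem. For constant origins EXT is exactly (1).

The accuracy depends on the *baseline*

$$
B=\frac{|\langle v,\phi_1-\phi_0\rangle_t|}{\|\phi_1-\phi_0\|_t},
$$

which is the length of the training residual's projection on the line through the origins.

### 4.2. An inequality for convex functions

Although $\hat h$ may be discontinuous in the data, the optimal *value* of (3) is an infimum of simple functions. This gives us a convex function to work with, whatever the class.

**Lemma 1.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be convex and $\Lambda$-Lipschitz, let $J$ be an antisymmetric orthogonal matrix, and let $Z$ be standard Gaussian. Then for all real $s$,*

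$$
\mathrm E\exp\bigl(s\,Z\cdot J\nabla\Phi(Z)\bigr)\le e^{s^2\Lambda^2/2}.
$$

**Proof:** Suppose first that $\Phi$ is smooth, and let $T(z)=z-sJ\nabla\Phi(z)$.

The map $T$ is injective. If $T(z)=T(z')$, then $z-z'=sJ(\nabla\Phi(z)-\nabla\Phi(z'))$, so $(z-z')\cdot(\nabla\Phi(z)-\nabla\Phi(z'))=0$. This quantity is the sum of the two Bregman divergences between $z$ and $z'$, so both vanish. Hence $z'$ minimizes $u\mapsto\Phi(u)-\nabla\Phi(z)\cdot u$. It follows that $\nabla\Phi(z')=\nabla\Phi(z)$, and so $z=z'$.

The map $T$ does not shrink volume. With $A=\nabla^2\Phi\succeq0$, its Jacobian determinant is $\det(I-sA^{1/2}JA^{1/2})$. This is at least $1$, because $A^{1/2}JA^{1/2}$ is antisymmetric.

Writing $\varphi$ for the Gaussian density and changing variables, we get

$$
1\ge\int\varphi(T(z))\,dz=\mathrm E\exp\Bigl(sZ\cdot J\nabla\Phi(Z)-\tfrac12s^2|\nabla\Phi(Z)|^2\Bigr),
$$

which proves the claim. For general $\Phi$, mollify. Convexity and the Lipschitz constant are preserved, the gradients converge almost everywhere, and Fatou's lemma applies. □

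**Lemma 2.** *Let $m$ be even, and let $(q_1,q_2)$ be a uniformly random orthonormal pair in $\mathbb R^m$. Fix any set of triples $(a_1,a_2,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ with $|a_1|+|a_2|\le\Lambda$. With probability at least $1-\delta$, every triple that maximizes $q_1\cdot a_1+q_2\cdot a_2+w$ satisfies*

$$
|q_2\cdot a_1-q_1\cdot a_2|\le\Lambda\sqrt{\frac{18\log(2/\delta)}{m-1}} .
$$

**Proof:** Let $J$ be a fixed antisymmetric orthogonal matrix conjugated by a uniformly random orthogonal matrix. Let $q=Z/|Z|$ for an independent standard Gaussian $Z$. The pair $(q,Jq)$ is orthonormal and its law is orthogonally invariant, so we may take it to be $(q_1,q_2)$.

Condition on $J$ and put $a=a_1-Ja_2$. The objective becomes $q\cdot a+w$, and the quantity to be bounded becomes $|q\cdot Ja|$.

If $\sup w=\infty$ there is no maximizer. Otherwise, shift all $w$ so that $\sup w=2\Lambda$. Triples with $w<0$ are never maximizers, and we discard them. Then

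$$
\Phi(z)=\sup\,\{z\cdot a+w|z|\}
$$

is convex, positively homogeneous and $3\Lambda$-Lipschitz. It is almost surely differentiable at $q$, and then $\nabla\Phi(q)=a+wq$ for every maximizer. Hence all maximizers share the value $W=q\cdot Ja$, and $Z\cdot J\nabla\Phi(Z)=|Z|\,W$.

Since $|Z|$ is independent of $W$, Jensen's inequality and Lemma 1 give $\mathrm E\exp(sW\,\mathrm E|Z|)\le e^{9s^2\Lambda^2/2}$. Now use $\mathrm E|Z|\ge\sqrt{m-1}$ and Chernoff's bound. □

### 4.3. Over-fitting shrinks all correlations by one factor

Over-fitting can make $\langle v,\zeta\rangle_t$ very different from $\langle v,\zeta\rangle$. The next result says that the ratio of the two is nearly the same for all $\zeta\in\mathcal F$.

**Proposition 2.** *Fix $\zeta_1,\zeta_2\in\mathcal F$ and $M_0>0$, and assume $\varepsilon\le c$. Let $M=\max(M_0,\|v\|,\|v\|_t)$. With probability at least $1-\delta$,*

$$
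\bigl|\langle v,\zeta_1\rangle\langle v,\zeta_2\rangle_t-\langle v,\zeta_2\rangle\langle v,\zeta_1\rangle_t\bigr|
\le C\varepsilon M^2\sqrt{\log(2M/M_0)}\;\|\zeta_1\|\|\zeta_2\|. \tag{7}
$$

**Proof:** We may assume that $\zeta_1,\zeta_2$ are linearly independent, since otherwise the left side is zero. For each $h\in H$ write $Y-h=f+g$ with $f\in\mathcal F$ and $g\in\mathcal G$. The two parts are orthogonal.

Condition on the sample values of $\mathcal F$ and assume (4). Let $e_1,e_2$ be an orthonormal basis for the span of $\boldsymbol\zeta_1,\boldsymbol\zeta_2$. Let $S\subset\mathbb R^t$ be the sum of this span and a subspace of largest even dimension orthogonal to all $\mathbf f$, $f\in\mathcal F$. Then $m=\dim S$ is even and $m-1\ge t-k\ge t/2$. The projection of $\mathbf f$ on $S$ is $\alpha_1e_1+\alpha_2e_2$, where $\alpha_i=\mathbf f\cdot e_i$.

Let $O$ be a uniformly random orthogonal map of $S$, extended by the identity on $S^\perp$. By Gaussian invariance we may generate $\Gamma$ as $O^\top\Gamma'$, where $\Gamma'$ has the law of $\Gamma$ and is independent of $O$. Condition also on $\Gamma'$, and put $q_i=Oe_i$. The objective in (3) is

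$$
|\mathbf f+O^\top\Gamma'g|^2+\mathrm{pen}(h)=2\alpha_1\,q_1\cdot\Gamma'g+2\alpha_2\,q_2\cdot\Gamma'g+(\text{terms free of }O).
$$

For $j\ge1$ let $R_j=2^jM_0$, and let $H_j$ consist of the hypotheses with $|\mathbf f|\le2R_j$ and $|\mathbf g|\le3R_j$. This set does not depend on $O$, because $|\mathbf g|=|\Gamma'g|$. Apply Lemma 2 in $S$ to $H_j$, with $a_i$ the projection of $-2\alpha_i\Gamma'g$ on $S$, and with failure probability $\delta2^{-j-1}$. Note that $q_i\cdot\Gamma'g=e_i\cdot\mathbf g$. Thus, with probability at least $1-\delta/2$, for all $j$, every minimizer over $H_j$ satisfies

$$
|(\mathbf f\cdot e_1)(\mathbf g\cdot e_2)-(\mathbf f\cdot e_2)(\mathbf g\cdot e_1)|\le C\varepsilon R_j^2\sqrt j. \tag{8}
$$

Take the least $j\ge1$ with $M\le R_j$, so that $R_j\le2M$. For $\hat h$ we have $|\mathbf f|\le2\|f\|\le2M$ and $|\mathbf g|\le|\mathbf v|+|\mathbf f|\le3M$. Therefore $\hat h$ lies in $H_j$, minimizes over it, and satisfies (8).

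Replacing $\mathbf g$ by $\mathbf v=\mathbf f+\mathbf g$ leaves the left side of (8) unchanged. Replacing $(e_1,e_2)$ by $(\boldsymbol\zeta_1,\boldsymbol\zeta_2)$ multiplies it by an area that is at most $|\boldsymbol\zeta_1||\boldsymbol\zeta_2|\le C\|\zeta_1\|\|\zeta_2\|$. This proves (7) with $\langle f,\zeta_i\rangle_t$ in place of $\langle v,\zeta_i\rangle$.

Finally, $\langle v,\zeta_i\rangle=\langle f,\zeta_i\rangle$ differs from $\langle f,\zeta_i\rangle_t$ by at most $C\varepsilon M\|\zeta_i\|$, and $|\langle v,\zeta_i\rangle_t|\le2M\|\zeta_i\|$. □

We can now prove the main result.

**Proposition 3.** *Let $\hat h$ be a fitted hypothesis for any class and any penalty, and assume $\varepsilon\le c$. Let $M$ be the largest of $d(\hat h,Y)$, $\hat d(\hat h,Y)$, $d(\phi_0,Y)$ and $d(\phi_1,Y)$. With probability at least $1-\delta$, if $B>0$ then*

$$
\bigl|\mathrm{EXT}(\hat h)-d(\hat h,Y)^2\bigr|\le C\,\frac{M^3}{B}\sqrt{\frac{k+\log(2/\delta)}{t}}. \tag{9}
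$$

**Proof:** Put $\psi=\phi_1-\phi_0$, $z_i=Y-\phi_i$ and $u_i=\hat h-\phi_i=z_i-v$. Let $D(a,b)=\langle a,b\rangle-\langle a,b\rangle_t$, and let $D'(a,b)$ be the unlabeled average of $ab$ minus $\langle a,b\rangle$. Then

$$
\Delta_i=D(v,v)-2D(v,z_i)+D(z_i,z_i)+D'(u_i,u_i).
$$

By the choice of $\lambda$, the function $z=(1-\lambda)z_0+\lambda z_1=z_0-\lambda\psi$ has $\langle v,z\rangle_t=0$. Hence

$$
\begin{aligned}
\mathrm{EXT}(\hat h)-\|v\|^2={}&-2\langle v,z\rangle+D(z_0,z_0)+D'(u_0,u_0)\\
&-\lambda\bigl[D(\psi,z_0+z_1)+D'(\psi,u_0+u_1)\bigr].
\end{aligned} \tag{10}
$$

For the first term, apply Proposition 2 with $M_0=\max_i\|z_i\|$ and failure probability $\delta/2$. Together with (4), it gives

$$
|\langle v,z\rangle|=\frac{|\langle v,z_0\rangle\langle v,\psi\rangle_t-\langle v,\psi\rangle\langle v,z_0\rangle_t|}{B\|\psi\|_t}
\le\frac{C\varepsilon M^2M_0\sqrt{\log(2M/M_0)}}{B}\le\frac{C\varepsilon M^3}{B}.
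$$

The terms involving $D$ are controlled by (4). Given the labeled sample, $u_0$ and $u_1$ span a fixed subspace of $\mathcal F+\mathcal G$ that contains $\psi$ and is sub-Gaussian with constant $C$. So (4) also holds for $D'$ on this subspace, with probability at least $1-\delta/4$.

We have $\|z_i\|\le M$, $\|u_i\|\le2M$ and $|\lambda|\,\|\psi\|\le CM^2/B$. The remaining terms of (10) therefore total at most $C\varepsilon(M^2+M^3/B)$. Since $B\le M$, this proves (9). □

When $k$ and $M/B$ are bounded, the right side of (9) is the usual error bar for $t$ fresh test examples. For known $k$ and $L$ it can be bounded from the data. On the same event, $d(\phi_i,Y)\le2\hat d(\phi_i,Y)$ and $d(\hat h,Y)\le2\tilde d(\hat h,\phi_0)+2\hat d(\phi_0,Y)$.

### 4.4. Model selection and combination

Suppose $\hat h_1,\dots,\hat h_K$ are all fitted to the whole labeled sample, with different classes or penalties. For weights $\alpha$ in the simplex, let $h_\alpha=\sum_j\alpha_j\hat h_j$ and define

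$$
\mathrm{EXT}(\alpha)=\sum_j\alpha_j\,\mathrm{EXT}(\hat h_j)-\frac12\sum_{i,j}\alpha_i\alpha_j\,\tilde d(\hat h_i,\hat h_j)^2 .
$$

**Corollary 1.** *Assume $k+\log(2K/\delta)\le ct$, and let $M_j,B_j$ be the quantities of Proposition 3 for $\hat h_j$. Let $\hat\alpha$ minimize $\mathrm{EXT}(\alpha)$ over a closed subset $A$ of the simplex. With probability at least $1-\delta$, if all $B_j>0$ then*

$$
d(h_{\hat\alpha},Y)^2\le\min_{\alpha\in A}d(h_\alpha,Y)^2+C\max_j\frac{M_j^3}{B_j}\sqrt{\frac{k+\log(2K/\delta)}{t}} .
$$

**Proof:** With true squared errors and distances in place of their estimates, $\mathrm{EXT}(\alpha)$ equals $d(h_\alpha,Y)^2$. This is the ambiguity decomposition of Krogh and Vedelsby (1995). Apply Proposition 3 to each hypothesis and the unlabeled version of (4) to each difference $\hat h_i-\hat h_j$. A union bound then controls the estimation error uniformly in $\alpha$. □

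Taking $A$ to be the set of vertices gives model selection. The comparison is with the realized errors of the full-sample fits, with leading constant one, and the classes need not be nested.

## 5. Choosing the origins

### 5.1. Over-fitting cannot erase the baseline

One might worry that a rich class will drive $B$ to zero even when the true residual is correlated with $\phi_1-\phi_0$. We show that this happens only if the training error is negligible compared with the true error. The argument uses a second moment bound.

**Lemma 3.** *Let $Z_i\sim N(0,I/t)$ be jointly Gaussian vectors in $\mathbb R^t$ whose cross-covariances are multiples of the identity. Let $A_i\subset\mathbb R^t$ be sets whose union has $N(0,I/t)$-measure $P$. With probability at least $cP^2t^{-3/2}$, some $Z_i$ lies within $t^{-1/2}$ of $A_i$.*

**Proof:** Partition $\mathbb R^t$ into a grid of cubes of side $1/t$, and hence of diameter $t^{-1/2}$. For each cube $Q$ that meets the union, choose $i(Q)$ such that $Q$ meets $A_{i(Q)}$. Let $N$ count those cubes with $Z_{i(Q)}\in Q$. Then $\mathrm EN\ge P$.

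Every pair $(Z_i,Z_j)$ has the law of $(Z,\,Z\cos\vartheta+Z'\sin\vartheta)$ for some $\vartheta$, where $Z,Z'$ are independent $N(0,I/t)$. Let $\mathcal E$ be the ellipse traced by the second vector as $\vartheta$ varies. Then

$$
\mathrm EN^2\le\sum_{Q,Q'}\mathrm P(Z\in Q,\ \mathcal E\text{ meets }Q')\le\mathrm E[\text{number of cubes that }\mathcal E\text{ meets}].
$$

Each of the $t$ coordinates of $\mathcal E$ is a sinusoid with expected amplitude at most $\sqrt{2/t}$, so it crosses the grid at most $C\sqrt t$ times on average. Hence $\mathrm EN^2\le Ct^{3/2}$. Conclude with $\mathrm P(N>0)\ge(\mathrm EN)^2/\mathrm EN^2$. □

**Proposition 4.** *Fix $\psi\in\mathcal F$ with $\|\psi\|=1$, and fix $M>0$. Assume $\eta=\sqrt{(k\log t+\log(2/\delta))/t}\le c$. With probability at least $1-\delta$, if $\|v\|\le M$ and $\|v\|_t\le M$ then*

$$
\|v\|^2\,|\langle v,\psi\rangle_t|\ \ge\ \|v\|_t^2\,|\langle v,\psi\rangle|-CM^3\sqrt\eta. \tag{11}
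$$

**Proof:** Rescale so that $M=1$. Condition on the sample values of $\mathcal F$ and assume (4), noting that $\varepsilon\le\eta$.

Partition the hypotheses with $\|Y-h\|\le1$ into at most $t(3t)^k$ cells. In each cell, $f$ is within $1/t$ of a point $f_0$ in the unit ball of $\mathcal F$, and $\|g\|$ is within $1/t$ of a number $s\in(0,1]$. For one cell, put $b=\mathbf f_0$, $a=|b|\le2$ and $\sigma^2=a^2+s^2$. Let $\pi$ be the penalty minus its infimum over the cell. For $0\le\theta\le1$ define

$$
V(b',\theta)=\inf_{h\text{ in the cell}}\bigl(|b'+\theta\mathbf g|^2+\pi(h)\bigr)^{1/2}.
$$

This function is $1$-Lipschitz in $b'$ and $t^{-1/2}$-Lipschitz in the standard Gaussian matrix $\sqrt t\,\Gamma$. By rotation invariance, its mean is a function $U(|b'|,\theta)$. Taking hypotheses with $\pi(h)\to0$ shows that $U(a,1)\le3$.

*Step 1: a comparison.* We claim that

$$
U(a,1)\le U(a',\theta)+C\sqrt{(\log t)/t}\qquad\text{whenever }a'^2+\theta^2s^2=\sigma^2. \tag{12}
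$$

Let $\omega=\sqrt{1-\theta^2}$. Let $\xi,\xi',\xi''$ be $N(0,I/t)$ vectors and let $\Gamma'$ be a copy of $\Gamma$, all independent. Put

$$
W_h(z)=\bigl(|\theta(a\xi+\mathbf g)+\omega z|^2+\pi(h)\bigr)^{1/2}.
$$

Then $\inf_hW_h(\sigma\xi'')=V(\theta a\xi+\omega\sigma\xi'',\theta)$, and the first argument on the right is $N(0,a'^2I/t)$. Set $\nu=U(a',\theta)+C/\sqrt t$ and

$$
A_h=\{z:|z|\le2,\ W_h(\sigma z)<\nu\}.
$$

By concentration, $\xi''\in\bigcup_hA_h$ with probability at least $1/2$.

Let $\sigma_h^2=a^2+\|g\|^2$, so that $|\sigma_h-\sigma|\le1/t$. Let $Z_h=(a\xi'+\Gamma'g)/\sigma_h$, or $Z_h=\xi'$ if $\sigma_h=0$. Apply Lemma 3 conditionally on $(\xi,\Gamma)$, and then Jensen's inequality. With probability at least $ct^{-3/2}$, some $Z_h$ is within $t^{-1/2}$ of $A_h$, and in that case

$$
\inf_hW_h(a\xi'+\Gamma'g)\le\nu+C/\sqrt t .
$$

The left side has the law of $V(a\xi,1)$. This is a $C/\sqrt t$-Lipschitz function of standard Gaussians, with mean at least $U(a,1)-C/\sqrt t$. Concentration now gives (12).

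*Step 2: perturbing the residual.* For each sign, let $u=\pm\sqrt\eta\,\boldsymbol\psi$. If $|b+u|\ge a$, define $\theta\le1$ by $\theta^2(|b+u|^2+s^2)=\sigma^2$. Combine (12) with concentration and a union bound. With probability at least $1-\delta/2$, for all cells and all such signs,

$$
V(b,1)\le4\qquad\text{and}\qquad V(b,1)\le V(\theta(b+u),\theta)+C\eta .
$$

Take the cell of $\hat h$ and the sign of $\langle v,\psi\rangle$. By (4),

$$
|b\cdot\boldsymbol\psi-\langle v,\psi\rangle|\le C\eta,\qquad|\sigma^2-\|v\|^2|\le C\eta. \tag{13}
$$

In particular $|b+u|^2-a^2\ge\eta/2-C\eta^{3/2}\ge0$, so $\theta$ is defined.

Throughout the cell $|\mathbf f-b|\le2/t$, and $\hat h$ minimizes over the cell. Therefore

$$
\bigl(|\mathbf v|^2+\pi(\hat h)\bigr)^{1/2}\le V(b,1)+2/t\le\bigl(\theta^2|\mathbf v+u|^2+\pi(\hat h)\bigr)^{1/2}+C\eta .
$$

The left side is at most $5$, so $|\mathbf v|^2\le\theta^2|\mathbf v+u|^2+C\eta$. Multiply by $\sigma^2/\theta^2=\sigma^2+2b\cdot u+|u|^2\le C$ and use $|u|^2\le2\eta$. This yields

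$$
|\mathbf v|^2\,(b\cdot u)\le\sigma^2\,(\mathbf v\cdot u)+C\eta .
$$

Dividing by $\sqrt\eta$ and applying (13) proves (11). □

### 5.2. Examples: Constant and learned origins

Suppose the features are centered, the hypotheses are linear with no intercept, and $\mathrm EY=\mu\ne0$. Then $\langle v,1\rangle=\mu$ for every hypothesis. For constant origins and bounded $M$, Proposition 4 gives

$$
B\ge|\mu|\,\frac{\hat d(\hat h,Y)^2}{d(\hat h,Y)^2}-o(1).
$$

So for fixed $k$ and $\mu$, formula (1) has error of order $t^{-1/2}$ for every such fit whose training error stays bounded away from zero. If an intercept is fitted freely, the residuals sum to zero and other origins are needed.

Origins can also be learned. In the Gaussian model of Section 2, compute any two affine origins from the first half of the labeled sample. Fit $\hat h$ to the *whole* sample, and compute the labeled averages in EXT on the second half. Given the first half, the origins are fixed, and the squared loss on that half is just another term of the penalty. Proposition 3 therefore applies with $t/2$ in place of $t$.

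To illustrate, consider ordinary least squares in a correct linear model with $p<t/2-1$ centered features and noise variance $\sigma^2$. Let $\phi_0=0$ and let $\phi_1$ be the fit to the first half. Given the design, the cross-covariance of the two coefficient vectors is $\sigma^2$ times the inverse of the full Gram matrix. Hence $\mathrm E\langle v,\phi_1\rangle=-\sigma^2p/(t-p-1)$, which is of constant order when $p$ is proportional to $t$.

### 5.3. The baseline is necessary

The factor $1/B$ in (9) cannot be improved by any procedure that works from labels and predictions alone.

**Proposition 5.** *Let $0<\mu\le1/2$. Consider any estimate of $d(\hat h,Y)^2$ computed from the labels and the predictions of $\hat h$ on the labeled sample and on any number of unlabeled examples. On some problem of Section 3.1 with $\rho=1/2$, it errs by at least $c\min\bigl(1,1/(\mu\sqrt t)\bigr)$ with probability at least $1/4$.*

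**Proof:** Compare the parameter values $0$ and $\tau\le1/2$. By (5), the squared true errors differ by at least $\tau$. In both problems the unlabeled predictions are independent $N(0,1/2)$ variables, independent of the labeled data.

The Gaussian law (6) has mean $(\mu,\tau\mu)$ and covariance

$$
\begin{pmatrix}1-\mu^2&\frac12-\tau\mu^2\\[2pt]\frac12-\tau\mu^2&\frac12-\tau^2\mu^2\end{pmatrix}.
$$

This matrix has determinant at least $5/64$ and trace at most $3/2$. The means and covariances in the two problems differ by at most $C\tau\mu$, so the Kullback–Leibler divergence for $t$ pairs is at most $Ct\tau^2\mu^2$.

Take $\tau=c\min(1,1/(\mu\sqrt t))$. By Pinsker's inequality and our choice of $p$, the two observed laws are within $1/2$ in total variation. Any estimate must then err by at least $\tau/2$, with probability at least $1/4$, in one of the two problems. □

On these problems, with origins $0$ and $1$, we have $M=O_P(1)$ and $B=(1-\tau)\mu+O_P(t^{-1/2})$. Thus (9) has the optimal order in $B$ and $t$ throughout the range $C/\sqrt t\le\mu\le1/2$.

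## 6. Conclusion

For least squares with Gaussian features, the discrepancies at two origins determine the true error of a fitted hypothesis, at a rate that does not depend on the class, the penalty or the number of features. A single origin can miss arbitrarily severe over-fitting.

The closest results concern analytic corrections under Gaussian designs. Following work on the Lasso (Bayati, Erdogdu, & Montanari, 2013; Miolane & Montanari, 2021), Bellec (2020) obtained the rate $t^{-1/2}$ for convex penalties with $p/t$ bounded, assuming strong convexity, $p/t<1$, or a sparse Lasso problem. Approximate leave-one-out methods have been analyzed for convex problems as well (Rahnama Rad & Maleki, 2020; Bellec, 2026). Bellec and Tan (2024) reach the same rate for a fixed number of Lipschitz iterations.

The idea that training residuals are scaled copies of test residuals is familiar from the convex theory. Proposition 2 shows that the scaling of *correlations* survives for every global minimizer. Section 3 shows that the *length* of the residual need not scale by the same factor, and unlabeled data supply that length. We know of no earlier $t^{-1/2}$ estimate that covers arbitrary penalties. Where the convex methods apply, they have the advantage of needing neither unlabeled data nor a baseline.

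For non-convex problems, Vilucchio et al. (2025) derive asymptotic formulas in the replica symmetric regime. Wild refitting (Wainwright, 2025; Hu & Simchi-Levi, 2026) gives upper bounds on excess risk by retraining. Unlabeled data have been used to correct least squares risk estimates by Chapelle, Vapnik, and Bengio (2002), and to obtain bounds from cross validation by Kääriäinen (2005). For a fixed hypothesis, adding a discrepancy $\Delta_i$ to the training loss is the correction used in prediction-powered inference (Angelopoulos et al., 2023). There it reduces variance, whereas here it removes the bias caused by fitting. Lemma 1 uses a classical type of Gaussian change of variables (Üstünel & Zakai, 2000), and its second moment version also follows from the second order Stein formula (Bellec & Zhang, 2021).

Several limitations remain. The theory concerns exact minimizers, it says nothing at zero training error, and we report no experiments. It does not cover the polynomial and radial basis features of Schuurmans and Southey, and some condition on the design is unavoidable.² It would be useful to know whether independent non-Gaussian features suffice.

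## Notes

1. We assume that a minimizer exists and that the events considered are measurable. Penalties may be random if they are independent of the data, since we can condition on them.
2. Let $Y=X$ be uniform on $[0,1]$, and let $H$ contain the functions that vanish except at finitely many points of $[0,1/2]$. The least squares fit memorizes the examples in $[0,1/2]$. Then $\phi^*\to7/9$ and (1) tends to $4/9$, while the squared true error is $1/3$.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., & Zrnic, T. (2023). Prediction-powered inference. *Science, 382*, 669–674.

Bayati, M., Erdogdu, M. A., & Montanari, A. (2013). Estimating LASSO risk and noise level. In *Advances in neural information processing systems 26*.

Bellec, P. C. (2020). Out-of-sample error estimation for M-estimators with convex penalty. arXiv:2008.11840.

Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.

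Bellec, P. C., & Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.

Bellec, P. C., & Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics, 49*, 1864–1903.

Chapelle, O., Vapnik, V., & Bengio, Y. (2002). Model selection for small sample regression. *Machine Learning, 48*, 9–23.

Craven, P., & Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik, 31*, 377–403.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B, 24*, 2613–2626.

Hu, H., & Simchi-Levi, D. (2026). Interleaved resampling and refitting: Data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218.

Kääriäinen, M. (2005). Semi-supervised model selection based on cross-validation. Technical Report TR-05-010, International Computer Science Institute.

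Krogh, A., & Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. In *Advances in neural information processing systems 7* (pp. 231–238).

Miolane, L., & Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics, 49*, 2313–2335.

Rahnama Rad, K., & Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *Journal of the Royal Statistical Society B, 82*, 965–996.

Schuurmans, D., & Southey, F. (2002). Metric-based methods for adaptive model selection and regularization. *Machine Learning, 48*, 51–84.

Üstünel, A. S., & Zakai, M. (2000). *Transformation of measure on Wiener space*. Berlin: Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed sensing: Theory and applications* (pp. 210–268). Cambridge: Cambridge University Press.

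Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., & Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

Wainwright, M. J. (2025). Wild refitting for black box prediction. Preprint.

Zhou, L., Koehler, F., Sur, P., Sutherland, D. J., & Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. In *Advances in neural information processing systems 35*.
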